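# How Far Block Structure Extends the Weak MVI Range

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider games that satisfy the weak Minty variational inequality (MVI) with parameter $\rho<0$, and ask how negative $\rho$ can be in terms of the block Lipschitz constants. For minimax problems in which each player's loss is bounded below, the relevant quantity is $\ell=\min\{L_{xx},L_{yy},2L_{xy}\}$. If $|\rho|\ell<1$, a halfspace projection method reduces the squared residual to $\epsilon$ in $\mathcal O(1/\epsilon)$ oracle calls, independently of the dimension and the size of the domain. If $|\rho|\ell>1$ and $|\rho|\max\{L_{xx},L_{yy}\}>4$, every randomized first-order method needs exponentially many calls in the dimension to reach a constant accuracy. The hard instances are coercive, and can also be posed on balls of radius exponential in the number of calls. The threshold $-1/\ell$ is thus exact when $\max\{L_{xx},L_{yy}\}\ge4\ell$, and always correct within a factor of four. If the losses may be unbounded below, the threshold is exactly $-1/\max\{L_{xx},L_{yy}\}$. For $m$-player games with losses bounded below, we obtain a range that depends only on the coupling between the players.

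## 1 INTRODUCTION

Nonconvex-nonconcave minimax problems are intractable in general (Daskalakis et al., 2021). The weak MVI of Diakonikolas et al. (2021) describes a class in which first-order methods can still succeed, provided its parameter $\rho$ is not too negative. For an $L$-Lipschitz operator, the admissible range has been extended to $\rho>-1/L$ (Alacaoglu et al., 2024), and Pethick et al. (2025) attain this range with $\mathcal O(1/\epsilon)$ oracle calls.

A single Lipschitz constant ignores the division of the variables among players. Pethick et al. (2025, App. G) show that a Gauss-Seidel update, combined with their relative error condition, gives a range in terms of block constants. That range is still limited by the largest block constant, so one player with a strongly curved loss shrinks it for the whole game. This leads to the question:

*What is the largest weak MVI range that any method can treat, given the block Lipschitz constants?* (⋆)

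For minimax problems with losses bounded below, we show that the answer is governed by the *smallest* block constant.

**Table 1:** Ranges for minimax problems. All rows allow constraints. The complexity counts the oracle calls needed for a squared residual of at most $\epsilon$.

| Method | Upper limit on $-\rho$ | Complexity | Losses bounded below |
|---|---|---|---|
| Pethick et al. (2022) | $1/(2L)$ | $\mathcal O(1/\epsilon)$ | not needed |
| Alacaoglu et al. (2024) | $1/L$ | $\tilde{\mathcal O}(1/\epsilon)$ | not needed |
| Pethick et al. (2025) | $1/L$ | $\mathcal O(1/\epsilon)$ | not needed |
| Pethick et al. (2025, App. G) | $1/\big(2\max\{L_{xx},(L_{xy}^2+L_{yy}^2)^{1/2}\}\big)$ | $\mathcal O(1/\epsilon)$ | not needed |
| **Theorem 6.3** | $1/\min\{L_{xx},L_{yy},2L_{xy}\}$ | $\mathcal O(1/\epsilon)$ | needed |

Our contributions are as follows.

(i) **Extended range.** For $m$-player games with losses bounded below, we remove the players' own Lipschitz constants from the Gauss-Seidel range (Theorem 6.2). For minimax problems of this kind, any one of the conditions $|\rho|L_{xx}<1$, $|\rho|L_{yy}<1$ and $2|\rho|L_{xy}<1$ suffices (Theorem 6.3). The subproblems are nonconvex, but the total cost remains $\mathcal O(1/\epsilon)$ with no logarithmic factor.

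(ii) **Lower bound.** Suppose all three inequalities are strictly reversed and $|\rho|\max\{L_{xx},L_{yy}\}>4$. Then no randomized first-order method has a complexity bound independent of the dimension and the domain, even if the maximizing player controls a single scalar (Theorem 7.1).

(iii) **Necessity of the assumptions.** Without a lower bound on the losses, the exact threshold is $-1/\max\{L_{xx},L_{yy}\}$ (Proposition 7.4). Without the zero-sum structure, small own constants do not suffice (Proposition 7.5).

## 2 RELATED WORK

Diakonikolas et al. (2021) treated $\rho>-1/(8L)$. Pethick et al. (2022) reached $-1/(2L)$ with constraints, and Fan et al. (2024) reached about $-0.63/L$ without them. Alacaoglu et al. (2024) obtained $-1/L$ by solving strongly monotone proximal subproblems, and Pethick et al. (2025) removed their logarithmic factor. Bi (2026) showed that optimistic gradient also covers this range in the unconstrained case. For minimax problems, the subproblems of Alacaoglu et al. stay strongly monotone for stepsizes below $1/\max\{L_{xx},L_{yy}\}$, so that range is implicit in their argument.

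Block updates under the weak MVI appear in Lee & Kim (2021), Pethick et al. (2023; 2025) and Nguyen-Trung et al. (2026). The tightness results of Pethick et al. (2022; 2025) and Bi (2026) concern particular update rules. We know of no earlier range governed by the smallest block constant, or of a corresponding lower bound for all methods.

Our outer step is the halfspace projection of Solodov & Svaiter (1999), as adapted to the weak MVI by Pethick et al. (2022; 2025). The inner solvers follow proximal Gauss-Seidel methods for nonconvex minimization (Attouch et al., 2010) and gradient descent with an approximate max-oracle (Nouiehed et al., 2019; Lin et al., 2020).

The lower bound uses two classical ideas. One is to hide a bump in high dimension (Nemirovski & Yudin, 1983; see Anagnostides et al., 2025, for a use under the Minty condition). The other is to reveal a hidden path one piece at a time (Hirsch et al., 1989; Carmon et al., 2020). Its last stage uses the planar quadratic games of Pethick et al. (2022, Ex. 5).

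## 3 PRELIMINARIES

Player $i\in\{1,\dots,m\}$ controls the block $z_i$ of $z=(z_1,\dots,z_m)$ and has loss $\varphi_i(z)+g_i(z_i)$, where $\varphi_i$ is differentiable in $z_i$. We seek a solution of

$$0\in Sz:=Fz+Az,\qquad F_iz=\nabla_{z_i}\varphi_i(z),\qquad Az=(\partial g_1(z_1),\dots,\partial g_m(z_m)).\tag{1}$$

Throughout, $r:=-\rho>0$.

**Assumption 3.1.** *The game satisfies the following.*

(i) $\|F_iz-F_iz'\|\le\sum_jL_{ij}\|z_j-z_j'\|$ *for all $i$ and all $z,z'$.*

(ii) *Each $g_i$ is proper, lower semicontinuous and convex.*

(iii) *Some $z^\star\in\operatorname{zer}S$ satisfies $\langle v,z-z^\star\rangle\ge-r\|v\|^2$ for all $(z,v)\in\operatorname{gph}S$.*

(iv) *The loss of each player is bounded below in that player's variable, for at least one choice of the other variables.*

Condition (iv) holds, for example, for bounded strategy sets and for nonnegative losses. We use only one consequence of it. By (i), changing the other players' variables changes $\varphi_i$ by a Lipschitz function of $z_i$. Hence, for every choice of those variables, every center $c$ and every $\gamma>0$,

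$$z_i\mapsto\varphi_i(z)+g_i(z_i)+\tfrac1{2\gamma}\|z_i-c\|^2\quad\text{is bounded below.}\tag{2}$$

**Example 3.2** (minimax problems). The problem $\min_x\max_y\,\phi(x,y)+g_1(x)-g_2(y)$ is the case $m=2$, $\varphi_1=\phi=-\varphi_2$. Here $F=(\nabla_x\phi,-\nabla_y\phi)$, which we call the field of $\phi$. We write $L_{xx}=L_{11}$, $L_{yy}=L_{22}$, $L_{xy}=L_{12}=L_{21}$, and

$$\ell:=\min\{L_{xx},L_{yy},2L_{xy}\},\qquad\bar L:=\max\{L_{xx},L_{yy}\}.$$

A method knows $r$, the $L_{ij}$, the $g_i$, a point $z^0$ and a bound $R\ge\|z^0-z^\star\|$. An *oracle call* returns $F$ and the values $\varphi_i$ at any one point. Our methods use no function values, and at most one proximal step per call. An *$\epsilon$-solution* is a point with $\operatorname{dist}(0,Sz)^2\le\epsilon$.

**Definition 3.3.** A class of problems with fixed $r$ and $(L_{ij})$ is *tractable* if, for all $R,\epsilon>0$, there are a finite $N$ and a possibly randomized method with the following property. On every problem of the class, in any dimension, the method returns an $\epsilon$-solution with probability at least $1/2$ after $N$ calls.

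## 4 ALGORITHMIC CONSTRUCTION

Every pair $(\bar z,v)\in\operatorname{gph}S$ defines a halfspace containing $z^\star$, through Assumption 3.1(iii). We choose the pair by an inexact proximal step and then project onto that halfspace:

$$\begin{aligned}
&\text{find}&&\bar z^k\text{ and }v^k\in S\bar z^k\\
&\text{s.t.}&&\|\gamma v^k+d^k\|\le s\|d^k\|+\vartheta,\qquad d^k:=\bar z^k-z^k\\
&\text{return}&&\bar z^k\text{ if }\|v^k\|^2\le\epsilon\\
&\text{update}&&z^{k+1}=z^k-\alpha_kv^k,\qquad\alpha_k=-\frac{\langle v^k,d^k\rangle}{\|v^k\|^2}-r .
\end{aligned}\tag{3}$$

Here $\gamma>0$ is the stepsize, $s\in[0,1)$ is a relative tolerance and $\vartheta>0$ is an absolute tolerance.

The scheme does not need a single-valued resolvent. Any approximate stationary point of the proximal subproblem will do. We can therefore take $\gamma$ so large that a player's subproblem is nonconvex, and solve that subproblem by descent.

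---

**Algorithm 1** $\operatorname{Descent}(\Psi,g,\Lambda,x_0,\tau)$

**Repeat** for $j=0,1,\dots$

1. Obtain $G_j$ with $\|G_j-\nabla\Psi(x_j)\|\le\Lambda\tau/4$.
2. Set $x_{j+1}=\operatorname{prox}_{g/\Lambda}(x_j-G_j/\Lambda)$.

**until** $\|x_{j+1}-x_j\|\le\tau$. Let $T=j+1$.

**Return** $x_T$ and $\xi=\Lambda(x_{T-1}-x_T)-G_{T-1}\in\partial g(x_T)$.

---

Gradients are exact unless stated otherwise. We use this routine in two ways.

**Gauss-Seidel sweep.** For $i=1,\dots,m$, let $(\bar z_i^k,\xi_i)=\operatorname{Descent}(\Psi_i,g_i,\Lambda_i,z_i^k,\tau_i)$, where

$$\Psi_i(x)=\varphi_i(\bar z^k_{<i},x,z^k_{>i})+\frac{\|x-z_i^k\|^2}{2\gamma},\qquad\Lambda_i=L_{ii}+\frac1\gamma,\qquad\tau_i=\frac{\vartheta}{3\gamma\Lambda_i\sqrt m}.\tag{4}$$

Then set $v^k=F\bar z^k+(\xi_1,\dots,\xi_m)$.

**Elimination.** For a minimax problem with $\mu:=1/\gamma-L_{yy}>0$, write $z^k=(x^k,y^k)$ and define

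$$\psi(x,y)=\phi(x,y)+\frac{\|x-x^k\|^2-\|y-y^k\|^2}{2\gamma},\qquad\Psi(x)=\max_y\{\psi(x,y)-g_2(y)\}.\tag{5}$$

Set

$$\kappa=\frac{L_{xy}}\mu,\quad\Lambda=L_{xx}+\frac1\gamma+\kappa L_{xy},\quad\Lambda'=L_{yy}+\frac1\gamma,\quad\tau=\frac{\vartheta}{4\gamma\Lambda},\quad\tau'=\frac{\Lambda\tau}{12(1+\kappa)\Lambda'}.$$

Run $(x_T,\xi)=\operatorname{Descent}(\Psi,g_1,\Lambda,x^k,\tau)$ with $G_j=\nabla_x\psi(x_j,y_j)$, where

$$(y_j,\xi_j')=\operatorname{Descent}(-\psi(x_j,\cdot),g_2,\Lambda',y_{j-1},\tau'),\qquad y_{-1}=y^k.$$

Compute $(y_T,\xi_T')$ in the same way. Then set $\bar z^k=(x_T,y_T)$ and $v^k=F\bar z^k+(\xi,\xi_T')$.

## 5 ANALYSIS OF THE IMPLICIT SCHEME (3)

A nonconvex inner solve can be long. The next theorem allows for this, provided that a long solve produces a large displacement $d^k$.

**Theorem 5.1.** *Let Assumption 3.1(iii) hold. Choose $\sigma>0$ such that $s':=s+\sigma<1$ and $\nu:=\gamma/(1+s')-r>0$, and set $\vartheta=\sigma\gamma\sqrt\epsilon/2$. If iteration $k$ of (3) costs at most $B(1+\|d^k\|^2/\vartheta^2)$ calls, then (3) returns an $\epsilon$-solution after at most*

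$$\frac{5B}{\sigma^2(1-s')^2}\Big(1+\frac{R^2}{\nu^2\epsilon}\Big)\quad\text{calls}.$$

*Proof.* We drop the index $k$ and distinguish two cases.

If $\sigma\|d\|\le\vartheta$, then $\|d\|\le\gamma\sqrt\epsilon/2$ and $\gamma\|v\|\le(1+s')\vartheta/\sigma<\gamma\sqrt\epsilon$, so the scheme stops.

Otherwise $\|\gamma v+d\|\le s'\|d\|$, which gives

$$(1-s')\|d\|\le\gamma\|v\|\le(1+s')\|d\|.\tag{6}$$

Squaring the same inequality and using (6),

$$-2\gamma\langle v,d\rangle\ge\gamma^2\|v\|^2+(1-s'^2)\|d\|^2\ge\frac{2\gamma^2}{1+s'}\|v\|^2 .$$

Thus $\alpha_k\ge\nu$. The weak MVI gives $\langle v,z^k-z^\star\rangle\ge\alpha_k\|v\|^2$, so

$$\|z^{k+1}-z^\star\|^2\le\|z^k-z^\star\|^2-\nu^2\|v^k\|^2 .$$

Hence the scheme stops at some index $K\le R^2/(\nu^2\epsilon)$, and $\sum_{k<K}\|v^k\|^2\le R^2/\nu^2$. At index $K$, both cases give $(1-s')\|d^K\|\le\gamma\sqrt\epsilon$. Together with (6),

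$$\sum_{k=0}^K\frac{\|d^k\|^2}{\vartheta^2}\le\frac{4}{\sigma^2(1-s')^2}\Big(1+\frac{R^2}{\nu^2\epsilon}\Big).$$

Adding $K+1$ and multiplying by $B$ gives the bound. $\square$

## 6 ANALYSIS OF THE EXPLICIT SCHEMES

The cost of Algorithm 1 is controlled by the distance between its first and last iterates. The lower bound on the objective serves only to ensure termination. Proofs for this section are in Appendix A.

**Lemma 6.1.** *Let $\nabla\Psi$ be $\Lambda$-Lipschitz, let $g$ be proper, lower semicontinuous and convex, and let $\Psi+g$ be bounded below. Then Algorithm 1 terminates, $\|\nabla\Psi(x_T)+\xi\|\le3\Lambda\tau$, and*

$$\sum_{j<T}\|x_{j+1}-x_j\|^2\le10\|x_T-x_0\|^2+\tau^2,\qquad T\le2+\frac{10\|x_T-x_0\|^2}{\tau^2}.$$

### 6.1 GAMES WITH $m$ PLAYERS

After a sweep, the only relative error in player $i$'s optimality condition comes from the players who moved later. Let $U$ be the strictly upper triangular part of $(L_{ij})$, and let $\|U\|$ be its spectral norm.

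**Theorem 6.2.** *Let Assumption 3.1 hold with $\Delta:=1-2r\|U\|>0$. Then (3) with the sweep (4), $\gamma=2r$ and $\sigma=\Delta/4$ returns an $\epsilon$-solution after at most*

$$C\Big(1+\frac{R^2}{r^2\epsilon}\Big)\tag{7}$$

*calls, where $C=\mathcal O\big(m(1+r\max_iL_{ii})^2\Delta^{-6}\big)$.*

The own constants $L_{ii}$ affect the cost but not the range. The players may be ordered so as to minimize $\|U\|$.

### 6.2 MINIMAX PROBLEMS

In a zero-sum game, eliminating one player leaves a minimization problem for the other. This removes the coupling constant from the range as well, provided that one own constant is small.

**Theorem 6.3.** *Let a minimax problem satisfy Assumption 3.1 with $\Delta:=1-r\ell>0$. Then (3), with the sweep or with elimination of one player, returns an $\epsilon$-solution within the bound (7). The constant $C$ is bounded by a polynomial in $1/\Delta$ and $r\max\{L_{xx},L_{yy},L_{xy}\}$.*

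*Remark* 6.4. If $\phi(x,\cdot)$ is concave, the proof applies with $\gamma=2r$, $\mu=1/\gamma$ and $\Delta=1$, whatever the value of $L_{yy}$. Nonconvex-concave problems that satisfy Assumption 3.1 therefore have complexity $\mathcal O(1/\epsilon)$ for every $\rho$.

## 7 TIGHTNESS

We now show that none of the three conditions in Theorem 6.3 can be relaxed by a constant factor. Proofs for this section are in Appendix B.

**Theorem 7.1.** *Suppose that*

$$rL_{xx}>4,\qquad rL_{yy}>1,\qquad2rL_{xy}>1 .$$

*There are $c,C>0$, depending only on these three products, such that the following holds. For all integers $n\ge2$, $N\ge1$ and all $R>0$, there is a distribution over unconstrained minimax problems on $\mathbb R^{2n+1}\times\mathbb R$ with these properties.*

(i) *Every problem satisfies Assumption 3.1 with $\|z^\star\|=R$. The functions $\phi(\cdot,y)$ and $-\phi(x,\cdot)$ are coercive for all $x,y$.*

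(ii) *The output $z$ of any randomized method with $z^0=0$ and $N$ calls satisfies*

$$\Pr\big[\operatorname{dist}(0,Sz)<cR/r\big]\le(N+1)^2e^{-cn}.$$

*Both properties also hold when $x$ and $y$ are constrained to balls of a known radius $D\le Re^{CN}$.*

The roles of $x$ and $y$ can be exchanged, so Theorems 6.3 and 7.1 give the following answer to (⋆).

**Corollary 7.2.** *Fix $L_{xx},L_{yy},L_{xy}>0$. Let $r^\star$ be the supremum of the $r$ for which the minimax problems satisfying Assumption 3.1 form a tractable class. Then*

$$\frac1\ell\le r^\star\le\max\Big\{\frac1\ell,\frac4{\bar L}\Big\}\le\frac4\ell .$$

*In particular, $r^\star=1/\min\{L_{xx},L_{yy},2L_{xy}\}$ whenever $\bar L\ge4\ell$.*

*Remark* 7.3. For a prescribed large radius $D$ and sufficiently high dimension, the construction forces $\Omega(\log(D/R))$ calls. It rules out bounds that are free of $D$, such as (7). It does not rule out bounds that are polynomial in $D$.

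The constants in $\ell$ have a geometric explanation. For a planar rotation $Q$, the minimax field $Fz=(Q-I)z/(2r)$ satisfies the weak MVI with equality. Turning $Q$ from $I$ to $-I$ makes both losses concave. Along the way, the coupling reaches $1/(2r)$ and both own constants reach $1/r$. The hard instance performs this turn slowly as $\log\|z\|$ decreases. It is coercive far from the origin, while closer in it has a concave direction that carries no information about $z^\star$.

The next two results show that both structural assumptions of Theorem 6.3 are needed.

**Proposition 7.4.** *The class of minimax problems satisfying only Assumption 3.1(i)–(iii) is tractable if $r\bar L<1$, and is not tractable if $r\bar L>1$.*

**Proposition 7.5.** *Let $2rL_{12}>1$, $L_{11}=0$ and $L_{22}>0$. If $L_{21}$ is large enough, the class of general-sum two-player games satisfying Assumption 3.1 is not tractable.*

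## 8 CONCLUSION

For minimax problems with losses bounded below, the weak MVI range is determined within a factor of four by $\ell=\min\{L_{xx},L_{yy},2L_{xy}\}$. The threshold is exactly $-1/\ell$ when $\bar L\ge4\ell$.

We have not determined the exact threshold when $\bar L<4\ell$, or the behavior at $r\ell=1$. It also remains open whether Theorem 6.2 is sharp for three or more coupled players, and whether a complexity polynomial in the diameter is possible beyond the threshold.

# Appendix

## A PROOFS FOR SECTION 6 (ANALYSIS OF THE EXPLICIT SCHEMES)

*Proof of Lemma 6.1.* Let $P=\Psi+g$. The point $x_{j+1}$ minimizes the $\Lambda$-strongly convex function $\langle G_j,\cdot\rangle+\frac\Lambda2\|\cdot-x_j\|^2+g$. Combine this with the quadratic upper bound on $\Psi(x_{j+1})$ and the quadratic lower bound on $\Psi(u)$, both taken around $x_j$. For every $u$, we get

$$P(x_{j+1})+\tfrac\Lambda2\|u-x_{j+1}\|^2\le P(u)+\Lambda\|u-x_j\|^2+\tfrac{\Lambda\tau}4\|u-x_{j+1}\| .$$

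Consequently,

$$P(x_{j+1})+\tfrac\Lambda4\|u-x_{j+1}\|^2\le P(u)+\Lambda\|u-x_j\|^2+\tfrac{\Lambda\tau^2}{16},\tag{8}$$

and the last term can be omitted when $\|u-x_{j+1}\|>\tau$.

Taking $u=x_j$ shows that each nonterminal step with $j\ge1$ decreases $P$ by at least $\Lambda\tau^2/4$. Since $P(x_1)$ is finite and $P$ is bounded below, $T$ is finite.

Now add (8) with $u=x_j$ for $1\le j<T$ to (8) with $j=0$ and $u=x_T$. The values of $P$ cancel, and the last term is needed at most twice. Therefore

$$\sum_{j=1}^{T-1}\|x_{j+1}-x_j\|^2+\|x_T-x_1\|^2\le4\|x_T-x_0\|^2+\tfrac{\tau^2}2 .$$

The bound on the sum follows from $\|x_1-x_0\|^2\le2\|x_T-x_1\|^2+2\|x_T-x_0\|^2$. The bound on $T$ follows because the first $T-1$ steps are longer than $\tau$. Finally,

$$\|\nabla\Psi(x_T)+\xi\|\le2\Lambda\|x_T-x_{T-1}\|+\tfrac{\Lambda\tau}4\le3\Lambda\tau.\qquad\square$$

*Proof of Theorem 6.2.* By (2), Lemma 6.1 applies to every subproblem (4). The points $(\bar z^k_{\le i},z^k_{>i})$ and $\bar z^k$ differ only in the blocks $j>i$, so

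$$\|v_i^k+d_i^k/\gamma\|\le\sum_{j>i}L_{ij}\|d_j^k\|+3\Lambda_i\tau_i .$$

Taking the Euclidean norm over $i$ gives the condition in (3) with $s=\gamma\|U\|=1-4\sigma$.

An iteration costs at most $1+\sum_i(2+10\|d_i^k\|^2/\tau_i^2)$ calls, so we may take $B=90m(1+2r\max_iL_{ii})^2$. Moreover, $1-s'=3\sigma$ and $\nu=2r/(2-3\sigma)-r\ge\sigma r$. Theorem 5.1 gives (7) with $C=B\sigma^{-6}$. $\square$

*Proof of Theorem 6.3.* If $\ell=2L_{xy}$, apply Theorem 6.2 with $\|U\|=L_{xy}$. Otherwise, after exchanging the players if necessary, $\ell=L_{yy}$. We use elimination with

$$\sigma=\Delta/4,\qquad\gamma=r/(1-2\sigma)\in(r,2r],\qquad s=0 .$$

Then $\mu=\Delta/(2r)$, $1-s'\ge3/4$ and $\nu=r/(1-\sigma-2\sigma^2)-r\ge\sigma r$.

**The reduced function.** The function $-\psi(x,\cdot)+g_2$ is $\mu$-strongly convex. By strong monotonicity of its subdifferential, its minimizer $y(x)$ is $\kappa$-Lipschitz in $x$. The inequalities

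$$\psi(x',y(x))-\psi(x,y(x))\le\Psi(x')-\Psi(x)\le\psi(x',y(x'))-\psi(x,y(x'))$$

then show that $\nabla\Psi(x)=\nabla_x\psi(x,y(x))$. This gradient is $\Lambda$-Lipschitz. For any fixed $\hat y\in\operatorname{dom}g_2$ we have $\Psi\ge\psi(\cdot,\hat y)-g_2(\hat y)$, so $\Psi+g_1$ is bounded below by (2).

**Accuracy.** Lemma 6.1 and strong convexity give

$$\|y_j-y(x_j)\|\le\omega:=3\Lambda'\tau'/\mu .$$

Hence $\|\nabla_x\psi(x_j,y_j)-\nabla\Psi(x_j)\|\le L_{xy}\omega\le\Lambda\tau/4$, as Algorithm 1 requires. Applying Lemma 6.1 to both blocks of the output,

$$\|v^k+d^k/\gamma\|\le\big(3\Lambda\tau+\tfrac14\Lambda\tau\big)+3\Lambda'\tau'\le4\Lambda\tau=\vartheta/\gamma .$$

This is the condition in (3) with $s=0$.

**Cost.** For $j\ge1$ we have $\|y_j-y_{j-1}\|\le\kappa\|x_j-x_{j-1}\|+2\omega$. For $j=0$,

$$\|y_0-y^k\|\le\|y_0-y_T\|+\|y_T-y^k\|\le(1+\kappa)\|d^k\|+2\omega .$$

Lemma 6.1 therefore gives $T\le2+10\|d^k\|^2/\tau^2$ and

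$$Y:=\sum_{j=0}^T\|y_j-y_{j-1}\|^2\le2(1+\kappa)^2\|d^k\|^2+2\kappa^2(10\|d^k\|^2+\tau^2)+8(T+1)\omega^2 .$$

The iteration uses at most $3(T+1)+10Y/\tau'^2$ calls. Each of

$$\kappa,\qquad\vartheta/\tau=4\gamma\Lambda,\qquad\tau/\tau'=12(1+\kappa)\Lambda'/\Lambda,\qquad\omega/\tau'=3\Lambda'/\mu$$

is bounded by a polynomial in $1/\Delta$ and $r\max\{L_{xx},L_{yy},L_{xy}\}$. The cost is thus at most $B(1+\|d^k\|^2/\vartheta^2)$, with $B$ bounded by such a polynomial. Theorem 5.1 gives (7). $\square$

## B PROOFS FOR SECTION 7 (TIGHTNESS)

We write $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$. We use the standard bound for spherical caps (Ball, 1997, Lem. 2.2). If $w$ is uniform on the unit sphere of an $n$-dimensional subspace, then for every fixed $x$ and $b\in(0,1)$,

$$\Pr[\langle x,w\rangle>b\|x\|]\le e^{-nb^2/2}.\tag{9}$$

### B.1 BUILDING BLOCKS

For $b\ge0$, say that $v$ *satisfies $W(b)$ at $d$* if $b\langle v,d\rangle+\|v\|^2\ge0$. Equivalently, $\|v+\frac b2d\|\ge\frac b2\|d\|$. The weak MVI is $W(1/r)$ at $z-z^\star$. If $W(b)$ holds in each block, then it holds for the whole vector.

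**Lemma B.1.** *Let $0\le b'\le b$. If $v$ satisfies $W(b)$ at $d$ and $\|p\|^2\le b'\langle p,d\rangle$, then $v+p$ satisfies $W(b-b')$ at $d$. In particular, $W(b)$ implies $W(b-b')$.*

*Proof.* The condition on $p$ is equivalent to $\|p-\frac{b'}2d\|\le\frac{b'}2\|d\|$. The triangle inequality gives $\|v+p+\frac{b-b'}2d\|\ge\frac{b-b'}2\|d\|$. $\square$

For a unit vector $u$ and $a\in[1,3]$, let $\alpha\in[0,\pi]$ be the angle between $d$ and $u$, and define

$$H_{u,a}(d)=\begin{cases}\frac12\|d\|^2\cos^2(a\alpha)&\text{if }d\neq0\text{ and }a\alpha<\pi/2,\\0&\text{otherwise.}\end{cases}$$

We call the open set $\{H_{u,a}>0\}$ the *cone*. For $d\ne0$ we can write

$$H_{u,a}(d)=\tfrac12\|d\|^2\,h\big(a,\langle u,d\rangle/\|d\|\big),\tag{10}$$

where $h$ has a Lipschitz gradient on $[1,3]\times[-1,1]$. Indeed, $h(a,c)$ is locally either zero or $(\cos(a\arccos c))_+^2$ with $c>-1$, and $\cos(a\arccos c)$ is analytic for $c\in(-1,1]$. By homogeneity, $H_{u,a}$ has a Lipschitz gradient on the whole space.

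**Lemma B.2.** *The gradient $\nabla H_{u,a}$ is $a^2$-Lipschitz, and $-\nabla H_{u,a}(d)$ satisfies $W(1)$ at $d$.*

*Proof.* The gradient vanishes outside the cone. Inside, $H=p^2/2$ with $p=\|d\|\cos(a\alpha)$, and

$$\|\nabla p\|^2=\cos^2(a\alpha)+a^2\sin^2(a\alpha)\in[1,a^2].$$

Euler's identity gives $\langle\nabla H,d\rangle=p^2\le\|\nabla H\|^2$, which is the second claim.

For $\alpha>0$, the eigenvalues of $\|d\|\nabla^2p$ are

$$0,\qquad(1-a^2)\cos(a\alpha),\qquad\cos(a\alpha)-a\sin(a\alpha)\cot\alpha .$$

They lie in $[-a^2,0]$, because $\sin\alpha\le\sin(a\alpha)\le a\tan\alpha$ and $0\le\cos(a\alpha)\le\cos\alpha$. So in $\nabla^2H=\nabla p\nabla p^\top+p\nabla^2p$, the first term has spectrum in $[0,a^2]$ and the second has spectrum in $[-a^2,0]$. Hence $\|\nabla^2H\|\le a^2$ almost everywhere. $\square$

Let $\mathbf e$ be the first coordinate vector. With $t=\langle d,\mathbf e\rangle$ and $\varrho=\|d\|$, define

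$$E(d)=t\,\chi(\varrho),\qquad\chi(\varrho)=1-(1-2\varrho)_+^2 .$$

This function equals $t$ for $\varrho\ge1/2$, and has a critical point at $0$.

**Lemma B.3.** *The gradient $\nabla E$ is $16$-Lipschitz and has norm at most $2$. Moreover:*

(i) *For every $\delta>0$, the vector $t_-\mathbf e+\delta\nabla E(d)$ satisfies $W(1)$ at $d$.*

(ii) *If $t\ge c_0\varrho$ with $c_0>0$, then $\|\nabla E(d)\|^2\le(8/c_0)\langle\nabla E(d),d\rangle$.*

*Proof.* Let $\hat d=d/\varrho$. Then $\nabla E=\chi\mathbf e+t\chi'\hat d$ and $\langle\nabla E,d\rangle=t(\chi+\varrho\chi')$. Since $\chi$ is concave and nondecreasing with $\chi(0)=0$, we have $0\le\varrho\chi'\le\chi$. Therefore

$$\|\nabla E\|\le\chi+\varrho\chi'\le2\chi\le\min\{2,8\varrho\}.$$

This proves the norm bound and (ii). Almost everywhere,

$$\nabla^2E=\chi'(\mathbf e\hat d^\top+\hat d\mathbf e^\top)+t\chi''\hat d\hat d^\top+(t\chi'/\varrho)(I-\hat d\hat d^\top),$$

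and the three terms have norms at most $8$, $4$ and $4$.

For (i), call the vector $v$. If $t\ge0$, then $\langle v,d\rangle\ge0$. If $t<0$, then $\langle v,\mathbf e\rangle\ge|t|+\delta\chi$, so

$$\langle v,d\rangle\ge-t^2-2\delta|t|\chi\ge-\|v\|^2.\qquad\square$$

### B.2 PROOF OF THEOREM 7.1

**Step 1: the instance.** Fix $a_0\in(2,3]$, $\eta\in(0,1/4]$ and $\lambda\in(0,1/2]$. They are chosen in this order in Step 7. Put

$$c_0=\cos\Big(\frac\pi4+\frac\pi{2a_0}\Big)\in\Big(0,\frac13\Big),\qquad\delta=\frac{c_0\eta}8 .$$

Split $\mathbb R^{2n+1}=\mathbb R\mathbf e\oplus V_0\oplus V_1$ orthogonally, with $\dim V_0=\dim V_1=n$. Draw $w_0,\dots,w_N$ independently, with $w_j$ uniform on the unit sphere of $V_{j\bmod2}$. Consecutive vectors are then orthogonal. The solution will be $z^\star=(w_0,0)$. Write $t=\langle x,\mathbf e\rangle=\langle x-w_0,\mathbf e\rangle$.

Fix a smooth function $q_0:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. For $\theta\in[j,j+1]$ with $j$ an integer, write $q=q_0(\theta-j)$. For $\theta\le N+3$, define

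$$\Phi_\theta(x,y)=-\tfrac12t_-^2-H_{u,a}(x-\beta w_0)+\tfrac12y^2,$$

with the following parameters.

| $\theta$ | $\beta$ | $u$ | $a$ |
|---|---|---|---|
| $(-\infty,0]$ | $1$ | $(\mathbf e+w_0)/\sqrt2$ | $a_0$ |
| $[0,1]$ | $1-q$ | $(\mathbf e+w_0)/\sqrt2$ | $a_0$ |
| $[j,j+1]$, $1\le j\le N$ | $0$ | $\big(\mathbf e+\cos(\frac{\pi q}2)w_{j-1}+\sin(\frac{\pi q}2)w_j\big)/\sqrt2$ | $a_0$ |
| $[N+1,N+2]$ | $0$ | $\cos(\frac{\pi(1-q)}4)\mathbf e+\sin(\frac{\pi(1-q)}4)w_N$ | $a_0$ |
| $[N+2,N+3]$ | $0$ | $\mathbf e$ | $(1-q)a_0+q$ |

Since $H_{\mathbf e,1}=t_+^2/2$, we have $\Phi_{N+3}=(y^2-t^2)/2$. We continue with

$$\Phi_\theta=\frac{1+\cos\pi q}4\,(y^2-t^2)+\frac{\sin\pi q}2\,ty\qquad\text{for }\theta\in[N+3,N+4],\tag{11}$$

and set $\Phi_\theta=0$ for $\theta\ge N+4$.

Let $\theta(z)=\lambda\ln(\lambda\|z\|)$, with $\Phi_{\theta(0)}:=\Phi_0$. The instance is

$$\phi(z)=\Phi_{\theta(z)}(z)+\delta E(x-w_0)+\frac\eta2\Big((\|x\|-2)_+^2-y^2\Big).\tag{12}$$

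Its field satisfies $Fz^\star=0$. The first term of (12) vanishes for $\|z\|\ge D_0:=\lambda^{-1}e^{(N+4)/\lambda}$, so $\phi(\cdot,y)$ and $-\phi(x,\cdot)$ are coercive.

We record two facts about the cones. In every row of the table, the cone lies in $\{t>0\}$. Also, if $u=(\mathbf e+w)/\sqrt2$ for a unit vector $w\perp\mathbf e$, the triangle inequality for angles gives

$$H_{u,a_0}(d)>0\quad\Longrightarrow\quad\langle d,\mathbf e\rangle\ge c_0\|d\|\ \text{ and }\ \langle d,w\rangle\ge c_0\|d\|.\tag{13}$$

**Step 2: block constants.** For fixed $\theta$, the terms $t_-^2$ and $H$ are nonzero on disjoint sets. By Lemma B.2 and (11), the block constants $(L_{xx},L_{yy},L_{xy})$ of $\Phi_\theta$ are at most $(a_0^2,1,1/2)$.

The parameters in the table and in (11) have first and second derivatives in $\theta$ bounded by an absolute constant. The first two derivatives of $d/\|d\|$ are $\mathcal O(\|d\|^{-1})$ and $\mathcal O(\|d\|^{-2})$, uniformly in the dimension. So by (10), $\Phi$ is continuously differentiable in $(\theta,z)$, and there is an absolute constant $C_1$ such that, for $\|z\|\ge1$:

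- $|\partial_\theta\Phi|\le C_1\|z\|^2$;
- $\partial_\theta\Phi$ has local Lipschitz constants at most $C_1\|z\|^2$ in $\theta$ and $C_1\|z\|$ in $z$;
- $\nabla_z\Phi$ has Lipschitz constant at most $C_1\|z\|$ in $\theta$.

For $\|z\|\le1/\lambda$, the first term of (12) is just $\Phi_0$. Elsewhere its gradient is $\nabla_z\Phi+\partial_\theta\Phi\,\nabla\theta$, where $\|\nabla\theta\|=\lambda/\|z\|$ and $\|\nabla^2\theta\|=\lambda/\|z\|^2$. The dependence of $\theta$ on $z$ therefore adds at most $4C_1\lambda$ to each local block constant. Integrating along segments, the block constants of $\phi$ are at most

$$\big(a_0^2+16\delta+\eta+4C_1\lambda,\quad1+\eta+4C_1\lambda,\quad\tfrac12+4C_1\lambda\big).\tag{14}$$

**Step 3: the weak MVI for $\|z\|\le1/\lambda$.** Here $\phi$ is separable. With $d=x-w_0$, we have $\nabla_x\phi=v+p$, where

$$v=t_-\mathbf e-\nabla H_{u,a_0}(d)+\delta\nabla E(d),\qquad p=\eta\,(1-2/\|x\|)_+\,x .$$

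Outside the cone, $v$ satisfies $W(1)$ at $d$ by Lemma B.3(i). Inside the cone, $t_-=0$, and (13) with Lemma B.3(ii) gives $\|\delta\nabla E\|^2\le\eta\langle\delta\nabla E,d\rangle$. By Lemmas B.1 and B.2, $v$ satisfies $W(1-\eta)$ in both cases.

If $p\ne0$, then $\|x\|>2$ and $\langle x,d\rangle\ge\|x\|^2/2$, so $\|p\|^2\le2\eta\langle p,d\rangle$. By Lemma B.1, $v+p$ satisfies $W(1-3\eta)$ at $d$.

The second block of $F$ is $-(1-\eta)y$, which satisfies $W(1-\eta)$ at $y$. Thus $Fz$ satisfies $W(1-3\eta)$ at $z-z^\star$.

**Step 4: the weak MVI for $\|z\|\ge1/\lambda$.** Put $\zeta=z-z^\star$. Let $\hat v$ be the field of $\Phi_\theta$ at $z$, computed with $\theta$ held fixed at $\theta(z)$ and with $\beta$ replaced by $1$.

We claim that $\hat v$ satisfies $W(1)$ at $\zeta$. For $\theta\le N+3$, its first block is either $t_-\mathbf e$ or $-\nabla H_{u,a}(x-w_0)$, and its second block is $-y$. Each of these satisfies $W(1)$. For $\theta\ge N+3$, formula (11) shows that $2\hat v+\zeta$ is obtained from $\zeta$ by a rotation in the $(t,y)$ plane, so $W(1)$ holds with equality.

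The difference $Fz-\hat v-\eta\zeta$ has four contributions:

- at most $9$ from replacing $\beta$, by Lemma B.2;
- at most $2\delta$ from $E$;
- at most $3\eta$ from the last term of (12);
- at most $C_1\lambda\|z\|$ from $\partial_\theta\Phi\,\nabla\theta$.

Since $1\le\lambda\|z\|$ and $\|z\|\le2\|\zeta\|$, their sum is at most $2(C_1+10)\lambda\|\zeta\|$. For $\lambda\le\eta/(4C_1+40)$ we obtain

$$\|Fz-\hat v-\eta\zeta\|\le\tfrac\eta2\|\zeta\|.\tag{15}$$

Lemma B.1, with $p=Fz-\hat v$ and $b'=2\eta$, shows that $Fz$ satisfies $W(1-2\eta)$ at $\zeta$.

The residual is also large in this region. Indeed,

$$\|\hat v+\eta\zeta\|\ge\|\hat v+\tfrac12\zeta\|-(\tfrac12-\eta)\|\zeta\|\ge\eta\|\zeta\|,$$

and $\|\zeta\|\ge1$, so (15) gives

$$\|Fz\|\ge\tfrac\eta2\|\zeta\|\ge\delta\qquad\text{for }\|z\|\ge1/\lambda.\tag{16}$$

**Step 5: constraints.** Suppose $x$ and $y$ are restricted to centered balls of any radius at least $D_0$. At a feasible point with a nontrivial normal cone, we have $\|z\|\ge D_0$ and hence $\hat v=0$. By (15) and the feasibility of $z^\star$, every $v\in Sz$ satisfies

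$$\langle v,\zeta\rangle\ge\langle Fz,\zeta\rangle\ge\tfrac\eta2\|\zeta\|^2 .$$

So the weak MVI and the bound $\|v\|\ge\delta$ hold at these points too. At the other feasible points $Sz=\{Fz\}$, and at infeasible points $Sz$ is empty.

**Step 6: what the calls reveal.** Define

$$\mathcal K_j=\{z:\langle x,w_j\rangle>\tfrac{c_0}2\|x\|\}.$$

These sets have three properties.

(a) If $\|x-w_0\|<1/2$, then $\langle x,w_0\rangle>1/2>\|x\|/3$, so $z\in\mathcal K_0$.

(b) If $\theta(z)\le1$ and the $H$ term is nonzero, then $z\in\mathcal K_0$. Indeed, with $d=x-\beta w_0\neq0$, (13) gives $\langle x,w_0\rangle\ge c_0(\beta+\|d\|)>\frac{c_0}2\|x\|$.

(c) If $\theta(z)\in[j,j+1]$ with $1\le j\le N$ and the $H$ term is nonzero, then $z\in\mathcal K_{j-1}\cup\mathcal K_j$. Indeed, (13) gives $\max\{\langle x,w_{j-1}\rangle,\langle x,w_j\rangle\}\ge c_0\|x\|/\sqrt2>0$.

Wherever the $H$ term vanishes, its gradient vanishes too, since the term is nonnegative and continuously differentiable. So if $z\notin\mathcal K_0$ and $\|z\|\le1/\lambda$, then (a) and (b) give

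$$\langle\nabla_x\phi(z),\mathbf e\rangle=t_-+\delta+\eta(1-2/\|x\|)_+\,t\ge\delta .$$

Together with (16) and Step 5, this shows that

$$z\notin\mathcal K_0\quad\Longrightarrow\quad\operatorname{dist}(0,Sz)\ge\delta.\tag{17}$$

For $1\le i\le N$, let $O_i$ be the oracle obtained by replacing $E(x-w_0)$ with $t$ and by omitting the $H$ term whenever $\theta(z)\le i+1$. It depends only on $w_i,\dots,w_N$. By (a)–(c), it agrees with the true oracle outside $\mathcal K_0\cup\dots\cup\mathcal K_i$.

Simulate the method by answering its $l$-th call with $O_{N+1-l}$, and regard its output as point number $N+1$. In this simulation, point $l$ is independent of $w_0,\dots,w_{N+1-l}$. By (9) and a union bound, with probability at least

$$1-(N+1)^2e^{-c_0^2n/8},$$

each point $l$ avoids $\mathcal K_0\cup\dots\cup\mathcal K_{N+1-l}$. On this event, induction on $l$ shows that the true run with the same random seed coincides with the simulation. Its output then lies outside $\mathcal K_0$, and (17) applies.

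**Step 7: scaling.** Replace $\phi(z)$ by

$$\frac{R^2}{r(1-3\eta)}\,\phi(z/R).$$

By Steps 3–5, the new problem satisfies the weak MVI with parameter $r$, at a solution of norm $R$. The residual bound in (17) becomes at least $\delta R/r$, and the block constants (14) are divided by $r(1-3\eta)$.

We have $16\delta\le\eta$, and the three hypotheses of the theorem are strict. We can therefore choose $a_0$ close to $2$, then $\eta$ small, and then $\lambda\le\eta/(4C_1+40)$ small, so that the new constants are at most $L_{xx}$, $L_{yy}$ and $L_{xy}$. These choices depend only on $rL_{xx}$, $rL_{yy}$ and $rL_{xy}$.

The theorem follows with $c=\min\{\delta,c_0^2/8\}$, $D=RD_0$ and $C=6/\lambda$. $\square$

### B.3 PROOFS OF PROPOSITIONS 7.4 AND 7.5

*Proof of Proposition 7.4.* Suppose $r\bar L<1$. Run elimination as in the proof of Theorem 6.3, with $\bar L$ in place of $L_{yy}$ and $\Delta=1-r\bar L$. Then $1/\gamma>L_{xx}$, so $\psi(\cdot,\hat y)+g_1$ is strongly convex and hence bounded below. This was the only use of Assumption 3.1(iv).

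Suppose $r\bar L>1$. After exchanging the players and scaling, we may assume $r=1$ and $L_{xx}>1$. Choose $\delta>0$ with $1+16\delta\le L_{xx}$. Let $w$ be uniform on the unit sphere of $\mathbf e^\perp\subset\mathbb R^{n+1}$, and set

$$\phi(x,y)=-\tfrac12t_-^2+\delta E(x-w).$$

By Lemma B.3, this unconstrained problem satisfies Assumption 3.1(i)–(iii) with $z^\star=(w,0)$.

Outside the set $\{\langle x,w\rangle>\|x\|/3\}$, the oracle agrees with that of $-\frac12t_-^2+\delta t$. That function does not depend on $w$, and its gradient has norm at least $\delta$. Simulate the method against it. By (9), a method with $N$ calls finds a residual below $\delta$ with probability at most $(N+1)e^{-n/18}$, which tends to zero as $n\to\infty$. $\square$

*Proof of Proposition 7.5.* Scale so that $r=1$, and thus $L_{12}>1/2$. Let $x=(t,x')\in\mathbb R\times\mathbb R^n$ and $y\in\mathbb R$, and let $w$ be uniform on the unit sphere of $\mathbb R^n$. For $M>0$, set $g_1=g_2=0$ and

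$$G(x)=M\big(|t|+\min\{1,2\|x'-w\|\}\big),\qquad\varphi_1=L_{12}\,ty,\qquad\varphi_2=L_{22}\big(\tfrac12y^2-yG(x)\big).$$

Then $F_1=L_{12}y\,\mathbf e$ and $F_2=L_{22}(y-G(x))$. Assumption 3.1(i) holds if $L_{21}\ge3ML_{22}$. Assumption 3.1(iv) holds because $\varphi_1(\cdot,0)=0$ and $\varphi_2$ is strongly convex in $y$.

With $z^\star=((0,w),0)$ we have $Fz^\star=0$ and

$$\langle Fz,z-z^\star\rangle+\|Fz\|^2=L_{12}\,ty+\big(L_{12}^2y^2+yF_2+F_2^2\big).$$

Since $L_{12}>1/2$, the term in parentheses is at least $b(y^2+F_2^2)$ for some $b>0$. Also,

$$M|t|\le G(x)\le|y|+|F_2|/L_{22}.$$

Hence the weak MVI holds once $M\ge L_{12}(1+1/L_{22})/b$.

If $\|x'-w\|\ge1/2$, the oracle does not depend on $w$, and

$$M\le G(x)\le(1/L_{12}+1/L_{22})\|Fz\|.$$

If $\|x'-w\|<1/2$, then $\langle x',w\rangle>\|x'\|/3$. As in the previous proof, a method with $N$ calls therefore finds a residual below $M/(1/L_{12}+1/L_{22})$ with probability at most $(N+1)e^{-n/18}$. $\square$
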